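# High Dimensional Clustering with Adversarial Useless Features, and a Frobenius-Norm Maurey Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class clustering of $n$ subjects from $p$ features, when only $s$ features are useful and each of these has sample correlation at least $\tau$ with the labels. We assume nothing about the other features. An adversary may choose them after seeing the labels and the useful features. For the useful features, we require only that their within-class residuals have the spectral norm of a noise matrix. Since the other features can encode competing partitions, the goal is a list of labelings that contains the true one.

Let $n$, $s$ and $\tau$ be fixed powers of $p$. We find such a list, with vanishing error, in polynomial time whenever $\tau$ exceeds $\min(n,s)^{-1/4}$ by a power of $p$. For rare signals ($s$ polynomially below $\sqrt p$), this boundary is optimal under the $k$-partite bipartite planted clique hypothesis. Between it and $\min(n,s)^{-1/2}$, we give a subexponential algorithm whose exponent, for rare signals, matches a low-degree lower bound. In the polynomial range, slightly more than $\log p$ labeled subjects pick an accurate labeling from the list. No labels are needed if the data are a two-class location mixture with log-concave noise.

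The main tool is a geometric theorem. Given any $N$ points and any fixed $\epsilon>0$, one can list in polynomial time vectors that approximate the mean of *every* subset, with squared error $O(N^\epsilon)$ times the Frobenius norm of the subset's covariance. Maurey's classical lemma has the trace in place of the Frobenius norm.

## 1 Introduction

### 1.1 Background

Let $X$ be an $n\times p$ data matrix whose rows are subjects, and let $\ell\in\{-1,1\}^n$ be the unknown class labels. In gene expression studies, $p$ is much larger than $n$, few genes are related to $\ell$, and each of them is only weakly related.

The thesis [Wang 2014] and the papers [Jin 2016, Jin 2017] treat this problem by screening the features and applying Principal Component Analysis (PCA) to the survivors. With white Gaussian noise and $s<\sqrt p$ useful features of strength $\tau$, they obtain two boundaries, up to logarithmic factors:

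- Clustering is statistically possible when $\tau\gg\min(n,s)^{-1/2}$.
- Screening followed by PCA succeeds when, in addition, $\tau\gg n^{-1/4}$. This is conjectured to be the limit for polynomial time.

The theory relies on the useless features being noise. In practice they are useless only for the partition we care about. They also reflect batch, sex, tissue composition and unrelated pathways, and these effects can be stronger than the signal. Such features pass the screening and then determine the leading eigenvector.

We ask how much of the phase diagram remains when nothing is assumed about the useless features. For rare signals, the answer is as follows. If $s\ge n$, the boundary $n^{-1/4}$ is unchanged. If $s<n$, the boundary is the one we would face in white noise with only $s$ subjects. The algorithmic half of this answer is unconditional, and the hardness half rests on a planted clique hypothesis.

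### 1.2 Rare and weak model with arbitrary useless features

Discard constant columns. Let $x_j\in R^n$ be column $j$ of $X$, centered and scaled to unit length. For a nonconstant labeling $\ell$, let $u_\ell$ be $\ell$ centered and scaled in the same way. Write

$$x_j=\rho_ju_\ell+z_j,\qquad \rho_j=x_j'u_\ell .$$

Thus $\rho_j$ is the sample correlation of feature $j$ with the labels, and $z_j$ is its within-class residual.

**Definition 1.1.** *The labeling $\ell$ is $(s,\tau,\kappa)$-supported by $X$ if there is a set $S$ of $s$ features such that*

$$\min_{j\in S}|\rho_j|\ge\tau,\qquad \Big\|\sum_{j\in S}z_jz_j'\Big\|\le\kappa\,(1+s/n).$$

The definition is deterministic and does not involve the features outside $S$.

**Example.** Suppose $X_{ij}=\nu_j+\sigma_j(\mu_j\ell_i+Z_{ij})$ for $j\in S$. Let the labels be i.i.d. with fixed $P(\ell_i=1)=\delta\in(0,1)$. Let the vectors $(Z_{ij})_{j\in S}$ be i.i.d., independent of the labels, centered, with unit variances and bounded sub-Gaussian norm. Assume $|\mu_j|\ge\tau/\sqrt{\delta(1-\delta)}$, $\tau\to0$ and $n\tau^2/\log p\to\infty$.

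Then, with probability tending to one, Bernstein's inequality gives the first requirement. The bound $\|Z_S\|\le C(\sqrt n+\sqrt s)$ [Vershynin 2010] gives the second, with constant $\kappa$.

One matrix can support many labelings, for instance one for each of $p/s$ disjoint blocks of features. So without further information we must allow a list as output. We measure error by

$$\mathrm{Hamm}(\hat\ell,\ell)=n^{-1}\#\{i:\hat\ell_i\ne\ell_i\}.$$

As in [Jin 2017], we fix $\theta,\beta\in(0,1)$ and $\alpha>0$, let $p\to\infty$, and set

$$n=\lceil p^\theta\rceil,\qquad s=\lceil p^{1-\beta}\rceil,\qquad \tau=p^{-\alpha},\qquad \theta_*=\min(\theta,1-\beta).\tag{1.1}$$

Throughout, $\kappa=p^{o(1)}$. The signals are called *rare* if $\beta>1/2$.

### 1.3 Methodology

We describe the procedure for arbitrary points $x_1,\dots,x_N\in R^n$. For clustering, these are the $N\le 2p$ vectors $\pm x_j$. There are two integer parameters, $k\ge1$ and $m\ge1$.

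For a nonempty index set $T$, define the post-selection mean and dual covariance matrix by

$$c_T=\frac1{|T|}\sum_{j\in T}x_j,\qquad H_T=\frac1{|T|}\sum_{j\in T}(x_j-c_T)(x_j-c_T)'.$$

Let $\Pi_T$ be the projection onto the eigenvectors of $H_T$ with eigenvalues strictly above $\|H_T\|_F/\sqrt m$. Its rank is at most $m$, and it is zero when $m=1$. A *seed* is an average of $m$ of the points, with repetition allowed.

1. **Initial screening.** Let $\mathcal T_0$ consist of all nonempty sets $\{j:\|x_j-b\|\le t\}$, where $b$ is a seed and $t\ge0$.

2. **Repeated screening.** For $1\le i<k$, let $\mathcal T_i$ consist of all nonempty sets
$$\big\{j\in T:\ (x_j-b)'H_T(x_j-b)\le t_1,\ \ (x_j-c_T)'(I-\Pi_T)(b-c_T)\ge t_2\big\},\tag{1.2}$$
where $T\in\mathcal T_{i-1}$, $b$ is a seed, and $t_1,t_2$ are real.

3. **Post-selection PCA.** Let $\mathcal C$ be the list of vectors $c_T+\Pi_T(b-c_T)$, over $T\in\mathcal T_0\cup\dots\cup\mathcal T_{k-1}$ and seeds $b$.

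4. **Clustering.** Let $\mathcal L$ be the list of labelings obtained by thresholding the coordinates of a vector in $\mathcal C$.

Each threshold has at most $N$ relevant values, and each set in $\mathcal T_{i-1}$ also belongs to $\mathcal T_i$. Hence $|\mathcal C|\le N^{(k+1)(m+2)}$, and the running time is $N^{O(km)}\mathrm{poly}(n)$. We count real arithmetic operations and, when $m>1$, symmetric eigendecompositions.

### 1.4 Key idea of the approach

Take $m=1$, and suppose the seed is a useful point. If $c_T$ is far from the mean of the useful points, the linear score in (1.2) is large on most of them. Its average over $T$ is zero, so thresholding should discard most of $T$.

This can fail when $H_T$ is large. The quadratic score repairs the failure. It either discards most of $T$, or it reduces $\|H_T\|_F$ toward its value on the useful points. Neither score discards many useful points. Since $T$ cannot shrink by a factor $N^\epsilon$ more than $1/\epsilon$ times, some $c_T$ must be accurate.

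### 1.5 Related works

*Sparse clustering.* Computational lower bounds in white noise appear in [Brennan 2020, Löffler 2022, Even 2025]. Colored noise with polylogarithmic condition number is treated in [Jin 2017]. Gaussian mixtures with unknown covariance are studied in [Azizyan 2015, Verzelen 2017], where the tractable methods use higher moments of one or two features at a time. Sparse PCA with a general covariance, as in [Kumar 2026], requires the signal to be the leading eigenvector. All these works put a model on the useless features.

*List-decodable mean estimation.* With columns viewed as points, our problem has an inlier fraction $s/p$. For inliers with covariance at most $\sigma^2I$, [Charikar 2017] gives error about $\sigma\sqrt{p/s}$. Higher moments give better bounds [Diakonikolas 2018, Kothari 2018]; see also [Hopkins 2026] on certifying such moments.

A bound based on $t$-th moments is of order $(p/s)^{1/t}$ times the $t$-th root of the largest directional moment of the inliers. In our problem, one weakly useful column already contributes about $1/s$ to that moment. For rare signals the bound is therefore at least of order $(p/s^2)^{1/t}\ge1$, which says nothing about unit vectors.

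Trading list size for accuracy was proposed in [Chen 2025] for identity-covariance Gaussians. Maurey's lemma [Pisier 1981] needs no distribution, but here it takes time about $p^{1/\tau^2}$. To our knowledge, no polynomial-time procedure was known under Definition 1.1 for any $\alpha>0$ and $\beta>1/2$.

*Borrowed ideas.* Guessing a seed goes back to [Alon 1998], and it gives the time–signal tradeoff for white-noise sparse PCA in [Ding 2024]. Discarding points by linear and quadratic scores is the filtering idea of [Diakonikolas 2018]. The fourth root of the dimension is familiar from distance-based clustering of Gaussian mixtures without outliers [Arora 2001]. Reweighting a distribution to make its covariance small in Frobenius norm appears in [Barak 2017].

Our Hadamard reduction follows [Brennan 2020]. Our Gaussian lower bound uses the hidden-direction construction of [Diakonikolas 2017, Davis 2021].

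### 1.6 Content

Section 2 states the results. Section 3 proves the geometric theorem, Section 4 discusses limitations, and Section 5 has the remaining proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm, $C$ for a generic constant, and $L_p$ for a generic factor bounded by a power of $\log p$.

## 2 Main results

### 2.1 Approximating the mean of every subset

**Theorem 2.1.** *For any $x_1,\dots,x_N\in R^n$, any $k,m\ge1$ and every nonempty $S\subset\{1,\dots,N\}$,*

$$\min_{c\in\mathcal C}\|c-c_S\|^2\ \le\ 2017\,k\,N^{3/k}\Big(\frac{\|H_S\|_F}{\sqrt m}+\|H_S\|\Big).$$

For comparison, Maurey's lemma says that the list of all seeds has squared error $\mathrm{tr}(H_S)/m$.

Take $m=1$ and suppose $H_S\preceq\sigma^2I_n$. Theorem 2.1 then gives error $O(\sigma n^{1/4}N^{\epsilon})$ in time $N^{O(1/\epsilon)}\mathrm{poly}(n)$, however small $|S|/N$ is. The sampling bound in polynomial time is of order $\sigma n^{1/2}$. Corollary 2.5 shows, conditionally, that the exponent $1/4$ is optimal.

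### 2.2 Region of Possibility

**Theorem 2.2.** *Assume (1.1) and $\kappa=p^{o(1)}$. Fix $\gamma\ge0$ such that*

$$g=\min\{\theta_*-2\alpha,\ \theta_*+\gamma-4\alpha\}>0,$$

*and take $m=\lceil p^\gamma\rceil$ and $k=\lceil30/g\rceil$. For all large $p$, every $n\times p$ matrix $X$ and every $(s,\tau,\kappa)$-supported $\ell$, some $\hat\ell\in\mathcal L$ satisfies*

$$\mathrm{Hamm}(\hat\ell,\ell)\le p^{-g/4}.$$

*The list size and running time are $p^{O(m/g)}$. In particular:*

- *If $\alpha<\theta_*/4$, we may take $m=1$, and the time is polynomial.*
- *If $\theta_*/4\le\alpha<\theta_*/2$, time $\exp(p^{4\alpha-\theta_*+\epsilon})$ suffices for any fixed $\epsilon>0$.*

The same list serves all supported labelings at once. A weak partition is found even when much stronger ones are present.

### 2.3 Choosing from the list

Let $\mathrm{dev}(v)$ be the distance from $v\in R^n$ to the set of vectors with at most two distinct coordinates. This is one-dimensional 2-means, which is solved by sorting.

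**Theorem 2.3.** *In Theorem 2.2, suppose $\alpha<\theta_*/4$ and $\gamma=0$.*

*(a) Fix $X$ and a supported $\ell$. Reveal the labels of $n_0$ subjects drawn uniformly with replacement, and choose the $\hat\ell\in\mathcal L$ that agrees with most of them. With probability at least $1-1/p$,*

$$\mathrm{Hamm}(\hat\ell,\ell)\le p^{-g/4}+C\sqrt{\log(p)/n_0}.$$

*(b) Suppose the rows are i.i.d., $X_i=\nu+\ell_i\mu+Z_i$, with fixed $P(\ell_i=1)\in(0,1)$ and positive feature variances. Let $Z_i$ be independent of $\ell_i$, centered and log-concave on $R^p$, with arbitrary covariance. Suppose $\ell$ is $(s,\tau,\kappa)$-supported with probability tending to one.*

*Choose the nonzero $c\in\mathcal C$ that minimizes $(\mathrm{dev}(c)+n^{-1/4})/\|c\|$, and let $\hat\ell$ be its 2-means partition. With probability tending to one,*

$$\min_\pm\mathrm{Hamm}(\pm\hat\ell,\ell)\le L_p\,p^{-g/4}.$$

### 2.4 Lower bound and phase diagram

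We use the $k$-partite bipartite planted clique hypothesis of [Brennan 2020], in the following form.

**Hypothesis BPC.** *Split the rows of a $d\times p$ matrix into $d/B$ blocks of size $B$. Under the null, the entries are independent uniform signs. Under the alternative, choose one uniform row in each block and $s$ uniform columns, and set this submatrix to $+1$. If $d$ and $p$ are polynomially related, $d/B=o(\sqrt d)$ and $s=o(\sqrt p)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

For a null $Q$ and an alternative $P$, the degree-$D$ advantage is

$$\mathrm{Adv}_D=\sup\{E_Pf:\ \deg f\le D,\ E_Qf=0,\ E_Qf^2=1\}.$$

A vanishing advantage is customary evidence, though not a proof, that testing takes time $\exp(D/L_p)$ [Kunisky 2019].

Call a distribution of $(X,\ell)$ *admissible* if the $\ell_i$ are independent uniform signs and $\ell$ is $(s,\tau,\log^2p)$-supported with probability tending to one. An algorithm *weakly lists* if, for some fixed $\epsilon>0$ and with probability tending to one, its output contains an $\hat\ell$ with $\mathrm{Hamm}(\hat\ell,\ell)\le1/2-\epsilon$.

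**Theorem 2.4.** *Assume (1.1), $\beta>1/2$ and $\theta_*/4<\alpha<\theta_*/2$.*

*(a) Under Hypothesis BPC, there is an admissible distribution on which no polynomial-time algorithm weakly lists.*

*(b) There is an admissible distribution on which weak listing in time $T$ solves a certain testing problem, with vanishing errors, in time $Tp^{O(1)}$. For that problem, $\mathrm{Adv}_{p^\chi}\to0$ for every $0<\chi<4\alpha-\theta_*$.*

*(c) If also $1-\beta>\theta/2$, there is an admissible distribution for which (b) holds for some $\chi>0$, and under which, given some random parameters, the rows are i.i.d. from a two-class Gaussian mixture with common covariance.*

Part (b) matches the time exponent in Theorem 2.2. Part (c) shows that, in the low-degree sense, the new boundary already arises in a Gaussian mixture when $s$ is polynomially above $\sqrt n$.

For $\beta>1/2$, the polynomial-time boundaries compare as follows.

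| Useless features | Polynomial-time boundary |
|---|---|
| White noise [Jin 2017] | $\alpha=\min\{\theta/4,\ (1-\beta)/2\}$ |
| Arbitrary (Theorems 2.2 and 2.4) | $\alpha=\min\{\theta/4,\ (1-\beta)/4\}$ |

Both hardness statements are conditional. The subexponential range of Theorem 2.2 extends to $\alpha=\theta_*/2$, beyond which clustering is impossible even in white noise [Jin 2017].

**Corollary 2.5.** *Assume Hypothesis BPC and fix $\epsilon\in(0,1/4)$. No polynomial-time algorithm can, for every set of $O(d^3)$ points in $R^d$, list vectors within distance $\sigma d^{1/4-\epsilon}$ of $c_S$ for every $S$ and $\sigma$ with $H_S\preceq\sigma^2I_d$.*

## 3 Proof of Theorem 2.1

Put

$$F=\|H_S\|_F,\qquad e=F/\sqrt m+\|H_S\|,\qquad K=84k.$$

If $F=0$, all points of $S$ coincide, and a ball of radius zero gives $c_S\in\mathcal C$. Assume $F>0$.

Let $x$ be a uniform point of $S$. Independently, let $b$ be the average of $m$ independent uniform points of $S$. Then $\xi=x-c_S$ and $\zeta=b-c_S$ are independent and centered, with covariances $H_S$ and $H_S/m$. For a nonempty set $T$, define

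$$\Delta_T=(I-\Pi_T)(c_S-c_T),\qquad V_T=\|\Delta_T\|^2,\qquad \phi_T=\frac{\|H_T\|_F}{KF}.$$

**Lemma 3.1.** *For every nonempty $T$, some seed $b$ satisfies $\|c_T+\Pi_T(b-c_T)-c_S\|^2\le V_T+e$.*

*Proof.* The error equals $-\Delta_T+\Pi_T\zeta$. Its mean square is $V_T+\mathrm{tr}(\Pi_TH_S)/m$. Since $\Pi_T$ has rank at most $m$, we have $\mathrm{tr}(\Pi_TH_S)\le\sqrt m\,F$. □

**Lemma 3.2.** *Suppose $V_T\ge Ke$. There are a seed and thresholds such that at most $42|S|/K$ points of $S$ violate one of the two inequalities in (1.2). Moreover, if the resulting set $T^+$ is nonempty and $r=|T|/|T^+|$, then*

$$V_T\le24Ke\cdot r\phi_T,\qquad \phi_{T^+}^2\le r\phi_T.\tag{3.1}$$

*Proof.* Drop the subscript $T$ from $c,H,\Pi,\Delta,V$, and write $\Pi^\perp=I-\Pi$. Take $t_1=KF\|H\|_F$ and $t_2=V/2$.

*The quadratic score.* We have

$$E(x-b)'H(x-b)=(1+1/m)\,\mathrm{tr}(HH_S)\le2F\|H\|_F.$$

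By Markov's inequality, the score exceeds $t_1$ with probability at most $2/K$.

*The linear score.* Let $f_b(v)=(v-c)'\Pi^\perp(b-c)$. Then

$$f_b(x)=V+\Delta'\xi+\Delta'\zeta+\xi'\Pi^\perp\zeta.$$

The last three terms are centered and uncorrelated. Their total variance is at most

$$2V\|H_S\|+F^2/m\le2Ve+e^2\le3Ve.$$

By Chebyshev's inequality, $f_b(x)<t_2$ with probability at most $12e/V\le12/K$.

*The linear score on $T$.* Let

$$G(b)=\frac1{|T|}\sum_{j\in T}f_b(x_j)^2=(\Delta+\Pi^\perp\zeta)'H(\Delta+\Pi^\perp\zeta).$$

On the range of $\Pi^\perp$, the eigenvalues of $H$ are at most $\|H\|_F/\sqrt m$. Therefore

$$EG(b)\le\frac{V\|H\|_F}{\sqrt m}+\frac{F\|H\|_F}{m}\le\frac{2V\|H\|_F}{\sqrt m}.$$

*Choice of the seed.* The expected fraction of violating points of $S$ is at most $14/K$. Applying Markov's inequality twice, we find one seed for which this fraction is at most $42/K$ and $G(b)\le6V\|H\|_F/\sqrt m$. Fix that seed.

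Every point of $T^+$ has $f_b(x_j)\ge V/2$, so $V^2/(4r)\le G(b)$. This gives

$$V\le24r\|H\|_F/\sqrt m\le24Ke\cdot r\phi_T.$$

For the second bound in (3.1), recall that the covariance of a set is dominated by its second moment about any point. Using the point $c$ gives $H_{T^+}\preceq rH$. Using the point $b$ gives

$$\mathrm{tr}(H_{T^+}H)\le\frac1{|T^+|}\sum_{j\in T^+}(x_j-b)'H(x_j-b)\le KF\|H\|_F.$$

Hence $\|H_{T^+}\|_F^2\le r\,\mathrm{tr}(H_{T^+}H)\le rKF\|H\|_F$. Divide by $K^2F^2$. □

*Proof of Theorem 2.1.* We have $E\|x-b\|^2\le2\,\mathrm{tr}(H_S)$. So for some seed, the ball of squared radius $8\,\mathrm{tr}(H_S)$ about it contains at least three quarters of $S$. Let $T_0\in\mathcal T_0$ index the points in this ball. Since $H_S$ has rank at most $N$,

$$\|H_{T_0}\|_F\le\mathrm{tr}(H_{T_0})\le8\,\mathrm{tr}(H_S)\le8\sqrt N\,F.$$

Thus $\phi_{T_0}\le\sqrt N$.

For $i=0,\dots,k-1$, proceed as follows. If $V_{T_i}<Ke$, Lemma 3.1 finishes the proof. Otherwise, let $T_{i+1}=T_i^+$ be given by Lemma 3.2. Every set so constructed retains at least a fraction $3/4-42k/K=1/4$ of $S$, so it is nonempty.

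Suppose all $k$ steps are taken. Put $r_i=|T_i|/|T_{i+1}|$ and $\psi_i=r_i\phi_{T_i}$, which is positive by (3.1). Then

$$\psi_0\le r_0\sqrt N,\qquad \psi_i\le r_i\sqrt{\psi_{i-1}}\quad(1\le i<k).$$

Multiplying these inequalities and using $\prod_ir_i\le N$ gives

$$\psi_{k-1}\prod_{i=0}^{k-2}\psi_i^{1/2}\le N^{3/2}.$$

The exponents on the left sum to $(k+1)/2$. So $\psi_i\le N^{3/(k+1)}$ for some $i<k$. For that $i$, (3.1) gives $V_{T_i}\le2016\,kN^{3/k}e$. Lemma 3.1 completes the proof. □

## 4 Discussions and extension

The results concern exponents. The degree of the polynomial running time grows like $1/(\theta_*-4\alpha)$, and we do not propose the procedure for practical use. We do not know the smallest possible list size. The upper bounds hold for every $\beta$, but the lower bounds cover only $\beta>1/2$.

Two restrictions on the lower bounds deserve mention.

- When $s<n$, our hard distributions have weakly dependent noise among the useful features, and the other features have small nonzero correlations with the labels. Definition 1.1 allows both. If the useful features have exactly independent Gaussian noise and the rest are adversarial, the boundary lies between $s^{-1/2}$ and $s^{-1/4}$ for rare signals, and we have not located it.
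- For Gaussian mixtures with $s\le\sqrt n$, we do not claim optimality. Normality tests, such as the Kolmogorov-Smirnov screening of [Wang 2014], then have access to information that Definition 1.1 ignores.

## 5 Proofs

### 5.1 Proof of Theorem 2.2

Write $u=u_\ell$. Both $x_j$ and $-x_j$ are among the points, so we may assume $\rho_j\ge\tau$ on $S$.

Let $\epsilon=p^{-g/5}$. Cover $[\tau,1]$ by $J\le L_p/\epsilon$ intervals of the form $[t,(1+\epsilon)t]$ with $t\ge\tau$. One of them contains $\rho_j$ for all $j$ in a set $S_1\subset S$ with $|S_1|\ge s/J$. Fix this $t$, and put

$$\Gamma=\frac1{|S_1|}\sum_{j\in S_1}z_jz_j'.$$

Then $\mathrm{tr}(\Gamma)\le1$, and Definition 1.1 gives

$$\|\Gamma\|\le w:=J\kappa\,(1/s+1/n)\le p^{g/5-\theta_*+o(1)}.$$

It follows that $\|\Gamma\|_F\le\sqrt w$. Since $x_j-tu=(\rho_j-t)u+z_j$,

$$H_{S_1}+(c_{S_1}-tu)(c_{S_1}-tu)'=\frac1{|S_1|}\sum_{j\in S_1}(x_j-tu)(x_j-tu)'\preceq2\epsilon^2t^2uu'+2\Gamma.$$

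The spectral and Frobenius norms are monotone on positive semidefinite matrices. So Theorem 2.1, applied to $S_1$, gives a $c\in\mathcal C$ with

$$\|c/t-u\|^2\le Ck(2p)^{3/k}\Big(\epsilon^2+\frac w{\tau^2}+\frac{\sqrt{w/m}}{\tau^2}\Big).$$

By the definition of $g$, each term in parentheses is at most $p^{-2g/5+o(1)}$. The factor in front is $O(p^{g/10})$. Hence, for large $p$,

$$\|c/t-u\|^2\le p^{-g/4},\qquad t\ge\tau.\tag{5.1}$$

The two values taken by $u$ differ by at least $2/\sqrt n$. Threshold $c/t$ at their midpoint. Each misclassified subject contributes at least $1/n$ to the left side of (5.1), which proves the error bound. The size and time bounds follow from Section 1.3. □

### 5.2 Proof of Theorem 2.3

For (a), apply Hoeffding's inequality and a union bound. With probability at least $1-1/p$, every member of $\mathcal L$ has empirical error within $\sqrt{\log(2p|\mathcal L|)/(2n_0)}$ of its Hamming error. Now use $\log|\mathcal L|=O(\log p)$ and Theorem 2.2.

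For (b), note that $m=1$, so $\mathcal C$ is contained in $\mathcal K=\mathrm{conv}\{\pm x_j\}$. The following lemma shows that a nearly two-valued vector in $\mathcal K$ must follow the true labels.

**Lemma 5.1.** *In the model of Theorem 2.3(b), with probability tending to one, every $v\in\mathcal K$ satisfies*

$$\min_\lambda\|v-\lambda u_\ell\|\le L_p\big(\mathrm{dev}(v)+n^{-1/4}\big).$$

*Proof.* Rescale the features to have unit variance. The centered entries are uniformly sub-exponential. So, with probability tending to one, all sample standard deviations lie in $[1/2,2]$.

Let $P$ be the centering projection on $R^n$. Then $\mathcal K$ lies in the convex hull of the vectors $\pm2PXe_j/\sqrt n$, whose norms are at most $4$.

Let $M=\lceil\sqrt n\rceil$, and let $\mathcal W$ be the set of averages of $M$ vectors from $\{\pm2e_j\}$. This set is nonrandom and has at most $(2p)^M$ elements. By Maurey's lemma, each $v\in\mathcal K$ is within $4n^{-1/4}$ of $v_w=PXw/\sqrt n$ for some $w\in\mathcal W$. Both $\mathrm{dev}$ and the distance to a line are 1-Lipschitz, so it suffices to treat the vectors $v_w$.

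Let $\omega^2=\mathrm{Var}(Z_i'w)$. If $\omega=0$, then $v_w$ is a multiple of $u_\ell$. Otherwise we use three published facts.

- The vector $Zw/\omega\in R^n$ is isotropic and log-concave. So $P(\|Zw\|\ge Ct\omega\sqrt n)\le e^{-t\sqrt n}$ for $t\ge1$ [Paouris 2006].
- The empirical distribution function of the $X_i'w$ is uniformly within $0.01$ of the true one, except with probability $2e^{-n/5000}$ [Massart 1990].
- A log-concave density with variance $\omega^2$ is bounded by $1/\omega$ [Lovász 2007]. The same bound holds for the density of $X_i'w$, which is a mixture of two translates.

Take $t=3\log(2p)$. By a union bound, the first two statements hold for all $w\in\mathcal W$ with probability tending to one.

By Markov's inequality, at least three quarters of the numbers $X_i'w$ lie in two intervals of length $4\,\mathrm{dev}(v_w)$. Hence

$$\frac34\le\frac{8\,\mathrm{dev}(v_w)}\omega+0.04,$$

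and so $\omega\le12\,\mathrm{dev}(v_w)$. Finally, $v_w$ differs from a multiple of $u_\ell$ by $PZw/\sqrt n$, whose norm is at most $L_p\omega$. □

Here $g=\theta_*-4\alpha$, so $n^{-1/4}/\tau\le p^{-g/4}$. The vector in (5.1) therefore has criterion value at most $4p^{-g/8}$, and so does the minimizer $c$. Let $\hat v$ be the two-valued vector nearest to $c$. By Lemma 5.1, there is a $\lambda\ne0$ with

$$\|\hat v-\lambda u_\ell\|\le L_pp^{-g/8}|\lambda|.$$

Call subject $i$ exceptional if $|\hat v_i-\lambda(u_\ell)_i|\ge|\lambda|/\sqrt n$. At most $L_pp^{-g/4}n$ subjects are exceptional. With probability tending to one, both classes have order $n$ members, so both contain non-exceptional subjects.

Non-exceptional subjects from different classes have different values of $\hat v$. Since $\hat v$ takes only two values, it separates the non-exceptional subjects exactly by class. □

### 5.3 Proof of Theorem 2.4

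Each reduction starts from a $d\times p$ source matrix $A$, where

$$\min(n,s)/2\le d\le\min(n,s),$$

and forms $X=RA$ for an $n\times d$ matrix $R$. Note that $\tau\sqrt d$ grows like a power of $p$, because $\alpha<\theta_*/2$.

**Step 1: the sources.** We need the following properties to hold with probability tending to one. Under the null,

$$\max_{|S|=s}\|A_S\|\le C\sqrt{s\log p}.\tag{5.2}$$

Under the alternative, there are a set $S$ of $s$ columns, $y\in\{\pm1\}^d$, $\eta\in\{\pm1\}^s$ and $a\in[2\tau,4\tau]$ such that $A_S=ay\eta'+W$, where the columns $W_j$ and entries $W_{ij}$ satisfy, uniformly,

$$\|W\|\le C\sqrt s,\qquad\|W_j\|^2=(1+o(1))d,\qquad|y'W_j|\le L_p\sqrt d,\qquad|W_{ij}|\le L_p.\tag{5.3}$$

*The clique source.* Let $B$ be the largest power of two not exceeding $1/(4\tau^2)$, and let $d=B\lfloor\min(n,s)/B\rfloor$. Since $\alpha>\theta_*/4$, we have $d/B=o(\sqrt d)$. Since $\beta>1/2$, we have $s=o(\sqrt p)$. So Hypothesis BPC applies to a $d\times p$ instance $A^0$.

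Let $O$ be the block diagonal orthogonal matrix whose blocks are $B^{-1/2}$ times a $B\times B$ Hadamard matrix. Put $A=OA^0$.

Under the alternative, let $U$ be the set of planted rows. Then $A^0_S=1_U\mathbf 1'+W^0$, where $W^0$ is zero on the rows in $U$ and has independent signs elsewhere. Because $U$ has one row in each block, $y=\sqrt B\,O1_U$ is a sign vector. Take $a=B^{-1/2}$, $\eta=\mathbf 1$ and $W=OW^0$. Then $y'W_j=0$ and $\|W_j\|^2=d-d/B$.

*The Gaussian source.* Let $d=\min(n,s)$ and $a=2\tau$. Under the null, $A$ has i.i.d. $N(0,1)$ entries. Under the alternative, we add $ay(\mu^0)'$. Here $y$ is a uniform sign vector, and the $\mu^0_j\in\{0,\pm1\}$ are i.i.d., each nonzero value having probability $s/p$. With probability tending to one, $\mu^0$ has at least $s$ nonzero entries, and we let $S$ be the first $s$ of them.

For both sources, the remaining claims follow from sub-Gaussian tail bounds. We use the fact that a $d\times s$ matrix of independent signs or standard normals has norm above $C(\sqrt d+\sqrt s)+t$ with probability at most $2e^{-t^2/C}$ [Vershynin 2010]. For (5.2), take a union bound over at most $p^s$ sets and use $d\le s$.

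**Step 2: resampling.** For (a) and (b), let the rows of $R$ be i.i.d. and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Under the alternative, put $\ell=Ry$, which has independent uniform signs.

The matrix $R'R$ is diagonal with Binomial$(n,1/d)$ entries. So, with probability tending to one,

$$\|R\|^2\le C(n/d)\log p.\tag{5.4}$$

Given the source, the pairs $(X_i,\ell_i)$ are i.i.d. For $j\in S$, (5.3) gives $|X_{ij}|\le L_p$ and

$$EX_{ij}=0,\qquad EX_{ij}^2=1+o(1),\qquad E\ell_iX_{ij}=a\eta_j+O(L_p/\sqrt d).$$

By Hoeffding's inequality, $|\rho_j|=(1+o(1))a\ge\tau$ for all $j\in S$.

The residual $z_j$ is a projection of $RW_j$, divided by $(1+o(1))\sqrt n$. Therefore

$$\Big\|\sum_{j\in S}z_jz_j'\Big\|\le\frac{2\|R\|^2\|W\|^2}n\le C\,\frac sd\log p\le(1+s/n)\log^2p.$$

So the distribution of $(X,\ell)$ is admissible.

**Step 3: from a list to a test.** For nonzero $v\in R^d$, define

$$Q(v)=\max_{|S|=s}\frac{\|A_S'v\|}{\|v\|}.$$

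It is computed by sorting the entries of $A'v$ by magnitude. Run the listing algorithm on $X$, stopping it at its time bound. Reject if some listed $\hat\ell$ has $R'\hat\ell\neq0$ and $Q(R'\hat\ell)>\sqrt s\log p$.

Under the null, (5.2) shows that the test accepts with probability tending to one, whatever the list is. Under the alternative, (5.3) gives

$$Q(v)\ge\sqrt s\,\Big(\frac{a\,|y'v|}{\|v\|}-C\Big).\tag{5.5}$$

If $\mathrm{Hamm}(\hat\ell,\ell)\le1/2-\epsilon$, then $v=R'\hat\ell$ has $y'v=\ell'\hat\ell\ge2\epsilon n$. By (5.4), $\|v\|\le L_pn/\sqrt d$. So $Q(v)\ge\sqrt s\,(\tau\sqrt d/L_p-C)$, and the test rejects. With the clique source, this proves (a). With the Gaussian source, it proves the reduction in (b).

**Step 4: Gaussian mixtures.** For (c), use the Gaussian source. If $1-\beta\ge\theta$, take $R=I_n$ and $\ell=y$. This is the white-noise mixture, and Steps 2 and 3 apply with Gaussian tail bounds in place of Hoeffding's inequality.

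Otherwise $d=s\le n$. Put $\sigma^2=1/(s\tau^2)$, which tends to zero, and $\bar y=y/\sqrt d$. The testing problem now consists of the pair $(A,G)$, where $G$ is $n\times d$. Under the null, $G$ is standard Gaussian and independent of $A$. Under the alternative, draw independent uniform signs $\ell_i$ and, independently for each $i$,

$$G_i\sim N\big(\sqrt{1-\sigma^2}\,\ell_i\bar y,\ \ I_d-(1-\sigma^2)\bar y\bar y'\big).$$

Take $R=G/\sqrt d$. Given $(A,y)$, the rows of $X=RA$ are i.i.d. from a two-class Gaussian mixture with common covariance.

Feature $j\in S$ has variance $\|A_j\|^2/d=1+o(1)$ and class means $\pm(1+o(1))a$. So $|\rho_j|\ge\tau$ for all $j\in S$, with probability tending to one. Also $\|R\|\le C\sqrt{n/d}$, and

$$Ry=\sqrt{1-\sigma^2}\,\ell+\sigma\xi,\qquad\xi\sim N(0,I_n).$$

After removing its component along $\ell$, the matrix $X_S$ has norm at most

$$a\sigma\|\xi\|\sqrt s+\|R\|\|W\|\le C\sqrt n.$$

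This proves admissibility. Step 3 applies again, because $y'R'\hat\ell\ge(2\epsilon-o(1))n$.

**Step 5: the low-degree bound.** We use the Hermite expansion of the likelihood ratio [Kunisky 2019]. Take two independent copies $(y,\mu^0)$ and $(\tilde y,\tilde\mu^0)$ of the hidden parameters, and put $q=y'\tilde y/d$.

For $A$, the degree-$t$ components of the two conditional likelihood ratios have inner product

$$\big(a^2dq\,\langle\mu^0,\tilde\mu^0\rangle\big)^t/t!.$$

For one row of $G$, they have inner product $b_t^2q^t$, where

$$b_t=(1-\sigma^2)^{t/2}\,\frac{h_t(1)+h_t(-1)}2$$

and $h_t$ is the normalized Hermite polynomial. Here $b_0=1$ and $b_1=b_2=b_3=0$. Cramér's inequality for Hermite polynomials gives $|b_t|\le C$.

Let $n'=n$ if $G$ is observed, and $n'=0$ otherwise. Averaging over $\mu^0$ and $\tilde\mu^0$ gives

$$1+\mathrm{Adv}_D^2=\sum_{t\le D}\Psi_t\,Eq^t,$$

where the $\Psi_t\ge0$ are the Taylor coefficients of

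$$\Psi(x)=\Big[1+\frac{4s^2}{p^2}\big(\cosh(a^2dx)-1\big)\Big]^p\Big[\sum_tb_t^2x^t\Big]^{n'}.$$

Since $q$ is an average of $d$ independent signs, $Eq^t\le(D/d)^{t/2}$ for $t\le D$. Also $s^2\le p$ for large $p$. Hence

$$1+\mathrm{Adv}_D^2\le\Psi\big(\sqrt{D/d}\big)\le\exp\big(C\tau^4dD+Cn'D^2/d^2\big),$$

provided the last exponent tends to zero.

Take $D=p^\chi$. The first term in the exponent vanishes if $\chi<4\alpha-\theta_*$, which proves (b) and the first case of (c). When $n'=n$ and $d=s$, the second term vanishes if $\chi<1-\beta-\theta/2$. This completes (c). □

### 5.4 Proof of Corollary 2.5

Take $\theta=1-\beta=1/3$ and $\alpha=\theta(1/4+\epsilon/2)$. Use the columns of the clique source as the points. Then $d\asymp s$ and $p=O(d^3)$.

Under the alternative, (5.3) gives $H_S\preceq WW'/s\preceq CI_d$ and $\|c_S-ay\|\le C$. Meanwhile $\|ay\|\asymp d^{1/4-\epsilon/2}$.

Any $v$ within $Cd^{1/4-\epsilon}$ of $c_S$ therefore satisfies $y'v/\|v\|\ge\sqrt d/2$ for large $p$. Reject if some listed $v$ has $Q(v)>\sqrt s\log p$. By (5.2) and (5.5), both error probabilities tend to zero, which contradicts Hypothesis BPC. □
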